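# Exact convex optimization with Lovász extensions and base polytopes via a strongly polynomial reduction to network flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\rho$ be a submodular function on $n$ elements, given by an evaluation oracle. We reduce the exact minimization of an arbitrary convex function plus the Lovász extension of $\rho$ to $O(n^8\log n)$ problems of the same form. In each of them, $\rho$ is replaced by an explicit cut function plus a modular function. Given a solver for these subproblems, the reduction is deterministic and strongly polynomial. It also applies to convex minimization and to monotone variational inequalities over the base polytope, if the solver returns dual vectors. It follows that polynomially many evaluations of $\rho$ determine an exact minimizer over the base polytope of any known lower semicontinuous quasi-convex function, separable or not.

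## 1 Introduction

The aim of this paper is to show that, in exact convex optimization, a general submodular function can be replaced by a network. The replacement costs a factor polynomial in the size of the ground set. This factor does not depend on the function values, on an accuracy parameter, or on the rest of the problem, which may be nonlinear, non-separable and arbitrarily ill-conditioned.

Chudak and Nagano [3] used the Lovász extension $\widehat\rho$ of a submodular function $\rho$ to relax facility location and covering problems with submodular costs. Their relaxations, and the projections needed by their smoothing algorithm, have the forms

$$\min_x\ \Phi(x)+\widehat\rho(Mx)\qquad\text{and}\qquad \min\{\psi(z): z\in\mathbf B(\rho)\},\tag{1}$$

where $\Phi$ and $\psi$ are convex, $M$ is linear and $\mathbf B(\rho)$ is the base polytope. Both forms are now standard in structured estimation [2]. For general $\rho$, the algorithms of [3] are approximation schemes. For certain explicit functions, as is observed there, the relaxation also has a compact formulation. We ask how much harder the general case is than the explicit one.

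Exact algorithms with bounds independent of the numbers are known for particular objectives. They cover submodular function minimization [13, 18], most recently with $O(n^2\log n)$ evaluations [6], and separable convex functions over a base polytope [8, 12]. They also cover submodular flows with linear costs [7] and line search in a submodular polyhedron [14]. Parametric search can add a fixed number of further variables [16]. Each of these results uses the form of its objective.

For general objectives, cutting plane methods depend on the accuracy or on the encoding length [13]. Kelley-type methods terminate finitely under suitable assumptions, but their known rates depend on conditioning [23]. Dadush, Végh and Zambelli [4] solve oracle linear programs exactly in time governed by a condition number, and point out that strongly polynomial bounds cannot be expected from a general separation oracle. To our knowledge, no bound polynomial in $n$ alone has been published for (1) with a general convex objective, even if only evaluations of $\rho$ are counted.

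We prove such a bound by a reduction. The algorithm replaces $\mathbf B(\rho)$ by a flow polytope inside it. Equivalently, it replaces $\widehat\rho(y)$ by

$$\langle b,y\rangle+\sum_{v\ne w}u_{vw}(y_v-y_w)^+,\qquad u\ge0.$$

It passes the resulting problem to a solver and uses the answer to choose the next network. For the first problem in (1), the solver only has to return a minimizer, and one of the first $O(n^8\log n)$ answers is an exact minimizer of the original problem (Theorem 4.1).

The same algorithm handles solvable monotone variational inequalities over $\mathbf B(\rho)$ (Theorem 4.2). For the second problem in (1), it preserves any additive or multiplicative guarantee that the solver certifies by a dual vector (Theorem 4.3). If only evaluations of $\rho$ are counted, no solver is needed, and $\psi$ may be any lower semicontinuous quasi-convex function (Theorem 4.4).

The proof uses several known ideas. The approximation of a nonnegative submodular function by a directed cut function is due to Devanur et al. [5]. Axiotis et al. [1] applied it repeatedly to obtain weakly polynomial algorithms for decomposable functions. Chains of ring families were used by Goemans, Gupta and Jaillet [11] to control the scales of a submodular function. Our measure of progress resembles the crossover events of Vavasis and Ye [21], and we use accuracy certificates in the sense of Nemirovski, Onn and Rothblum [15].

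The new step is to guess the order of the exchange capacities at the unknown optimum. Each guess gives a parametrization of the base polytope by a unit cube, in which inverse polynomial precision suffices at all scales at once. A search in this cube either solves the problem exactly or finds an arc that the guess ranks too high.

The exponents are large, and we make no claim of practical efficiency. We also do not claim that the subproblems are easy for every objective.

## 2 Preliminaries

### 2.1 Base polytopes and flow polytopes.

We refer to [9] for background. Let $|V|=n\ge2$, and let $\rho:2^V\to\mathbb R$ be submodular with $\rho(\varnothing)=0$. Monotonicity is not assumed. Write $z(X)=\sum_{v\in X}z_v$ and

$$\mathbf B(\rho)=\{z\in\mathbb R^V: z(X)\le\rho(X)\ (\forall X\subseteq V),\ z(V)=\rho(V)\}.$$

For $y\in\mathbb R^V$, the Lovász extension is $\widehat\rho(y)=\max\{\langle y,z\rangle:z\in\mathbf B(\rho)\}$. Each linear ordering of $V$ generates an extreme base $b\in \mathbf B(\rho)$, defined by $b(X)=\rho(X)$ for all prefixes $X$.

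Let $A$ be the set of all $N=n(n-1)$ arcs $(v,w)$ with $v\neq w$. The arc $(v,w)$ *leaves* $X$ if $v\in X$ and $w\notin X$. Let $\delta^+X$ and $\delta^-X$ be the sets of arcs leaving and entering $X$. Note that $|\delta^+X|\le n^2/4$. The boundary of $\varphi\in\mathbb R^A$ is the vector $\partial\varphi\in\mathbb R^V$ with $\partial\varphi(X)=\varphi(\delta^+X)-\varphi(\delta^-X)$.

A *flow polytope* is a set

$$F=\{b+\partial\varphi: 0\le\varphi\le u\},\qquad b\in\mathbb R^V,\ u\in\mathbb R_+^A.$$

Lower bounds on $\varphi$ can be absorbed into $b$. The support function of $F$ is

$$\sigma_F(y)=\max_{z\in F}\langle y,z\rangle=\langle b,y\rangle+\sum_{(v,w)\in A}u_{vw}(y_v-y_w)^+.\tag{2}$$

By Gale's theorem [10], $z\in F$ if and only if $z(V)=b(V)$ and $z(X)\le b(X)+u(\delta^+X)$ for all $X$.

For $z\in\mathbf B(\rho)$, define the *slack* $s_z(X)=\rho(X)-z(X)$. It is nonnegative and submodular, so

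$$s_z(X\cup Y)\le s_z(X)+s_z(Y),\qquad s_z(X\cap Y)\le s_z(X)+s_z(Y).\tag{3}$$

The *exchange capacity* of an arc $e$ is $c_z(e)=\min\{s_z(X): e\text{ leaves }X\}$.

**Lemma 2.1 (cf. [5])** *For $z\in\mathbf B(\rho)$ and $X\subseteq V$, we have $s_z(X)\le\sum_{e\in\delta^+X}c_z(e)$.*

**Proof:** Both sides vanish for $X=\varnothing$ and $X=V$. Otherwise, let $X_{vw}$ attain $c_z(v,w)$. Then $X=\bigcup_{v\in X}\bigcap_{w\notin X}X_{vw}$, and (3) gives the claim. □

We also use the fact that a submodular function can be minimized in strongly polynomial time over a ring family [13, 18]. The families we need consist of the sets that contain one given element, omit another, and are left by no arc of a given digraph.

### 2.2 Cutting planes with certificates.

A separation oracle for a convex set $K$ answers a query $q\notin K$ with a vector $a\ne0$ such that $\langle a,p-q\rangle\le0$ for all $p\in K$.

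**Theorem 2.2 (Vaidya [20])** *Let $K\subseteq[0,1]^d$ be a closed convex set that contains a cube of side $\eta$. Given $\eta$ and a separation oracle, a deterministic algorithm finds a point of $K$ with $O(d\log(2d/\eta))$ queries. Its running time is polynomial in $d$, $\log(1/\eta)$ and the size of the answers.*

We need a version for arbitrary answers. The weights below form an accuracy certificate as in [15].

**Lemma 2.3** *Let $d$ and $1/\delta$ be positive integers. There is a deterministic procedure that generates points $p^1,\dots,p^T\in[0,1]^d$, with $T=O(d\log(2d/\delta))$, and receives an arbitrary $w^t\in[-1,1]^d$ after each $p^t$. It then outputs weights $\lambda_t\ge0$ with sum $1$ such that*

$$\sum_t\lambda_t\langle w^t,p^t-p\rangle\le\delta\qquad\text{for all }p\in[0,1]^d.$$

*It uses a number of operations polynomial in $d$ and $1/\delta$. All coordinates of the $p^t$ are multiples of $\eta=\delta/(3d)$.*

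**Proof:** Run the algorithm of Theorem 2.2 for at most its guaranteed number of queries and operations. Answer a query outside the cube by a violated facet. For a query $q^t$ in the cube, round its coordinates down to multiples of $\eta$ to obtain $p^t$. Round $w^t$ towards zero to multiples of $\eta$, which can be done by comparisons, and answer with the rounded vector $\bar w^t$. Stop early if $\bar w^t=0$. We claim that

$$\max_{p\in[0,1]^d}\ \min_t\ \langle\bar w^t,p^t-p\rangle\le2d\eta.\tag{4}$$

This is clear if some $\bar w^t$ is zero. Otherwise, suppose that $p^\circ$ violates (4), and let $K$ be the set of points of the cube within $\ell_\infty$-distance $\eta$ of $p^\circ$. Then $\langle\bar w^t,q^t-p\rangle>0$ for all $t$ and all $p\in K$. So the answers are those of a separation oracle for $K$, and no query lies in $K$. Since $K$ contains a cube of side $\eta$, this contradicts Theorem 2.2.

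By linear programming duality, (4) gives weights with $\sum_t\lambda_t\langle\bar w^t,p^t-p\rangle\le2d\eta$ on the cube. They can be found in polynomial time, since all data lie on the grid. Replacing $\bar w^t$ by $w^t$ adds at most $d\eta$. □

## 3 Replacing a base polytope by flow polytopes

The main theorem does not refer to an objective function. The objective enters in Section 4, through the vectors $y_t$.

**Theorem 3.1** *There is a deterministic algorithm that, given an evaluation oracle for $\rho$, presents flow polytopes $F_1,F_2,\ldots\subseteq\mathbf B(\rho)$ and receives an arbitrary vector $y_t\in\mathbb R^V$ after each $F_t$. After presenting $O(n^8\log n)$ polytopes, it stops and correctly asserts one of the following.*

*(a) The last pair satisfies $\sigma_{F_t}(y_t)=\widehat\rho(y_t)$.*

*(b) No $z\in\mathbf B(\rho)$ satisfies $\langle y_t,z\rangle\ge\sigma_{F_t}(y_t)$ for all $t$.*

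*The number of evaluations, arithmetic operations and comparisons is polynomial in $n$. For rational inputs, all numbers have polynomial size. The size of the data of each $F_t$ is polynomial in $n$ and in the size of the values of $\rho$, whatever the answers are.*

Call $z\in\mathbf B(\rho)$ a *witness* for a run if $\langle y_t,z\rangle\ge\sigma_{F_t}(y_t)$ for all $t$. Thus (b) says that there is no witness.

The algorithm works in phases. Each phase uses a numbering $e_1,\dots,e_N$ of the arcs, which is its guess for the increasing order of the exchange capacities of a witness. In Sections 3.1–3.3 the numbering is arbitrary and fixed.

### 3.1 Levels and scales.

The *level* of a set $X$ is the largest $k$ such that $e_k$ leaves $X$. The sets $\varnothing$ and $V$ have level $0$. Let $\mathcal L_k$ be the family of sets of level at most $k$. These are the sets left by no arc of the digraph $G_k=(V,\{e_j:j>k\})$. Each is a union of strong components of $G_k$, and

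$$\{\varnothing,V\}=\mathcal L_0\subseteq\mathcal L_1\subseteq\dots\subseteq\mathcal L_N=2^V.$$

We construct chains $\mathcal C_k\subseteq\mathcal L_k$, starting from $\mathcal C_0=\{\varnothing,V\}$. For consecutive members $R\subset R'$ of $\mathcal C_{k-1}$, the set $R'\setminus R$ is a union of strong components of $G_k$. Add these components to $R$ one at a time, in such an order that no arc of $G_k$ goes from an earlier one to a later one. All the resulting sets lie in $\mathcal L_k$.

This gives a chain $\mathcal C_k\supseteq\mathcal C_{k-1}$ whose successive differences are the strong components of $G_k$. The last chain $\mathcal C_N$ is the chain of prefixes of a linear ordering. Let $b$ be the extreme base it generates. Then $b(R)=\rho(R)$ for every $R$ in every $\mathcal C_k$.

Let $D_k(v)$ be the set of elements reachable from $v$ in $G_k$, including $v$. Define

$$U_0=0,\qquad U_k=\max\Big\{U_{k-1},\ \sum_{v\in V}s_b(D_k(v))\Big\}.$$

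These numbers are computed without knowing a witness. Part (ii) of the next lemma nevertheless bounds them by the exchange capacities of every base.

**Lemma 3.2** *Let $1\le k\le N$.*

*(i) $s_b(X)\le U_k$ for all $X\in\mathcal L_k$.*

*(ii) $U_k\le\frac{n^4}{4}\max_{j\le k}c_z(e_j)$ for all $z\in\mathbf B(\rho)$.*

**Proof:** Every $X\in\mathcal L_k$ equals $\bigcup_{v\in X}D_k(v)$, so (i) follows from (3).

For (ii), let $c=\max_{j\le k}c_z(e_j)$. By Lemma 2.1, $s_z\le n^2c/4$ on $\mathcal L_k$. Write $\mathcal C_k$ as $\varnothing=R_0\subset\dots\subset R_r=V$, where $r\le n$. Since $(b-z)(R_i)=s_z(R_i)$,

$$(z-b)(R_i\setminus R_{i-1})=s_z(R_{i-1})-s_z(R_i)\le s_z(R_{i-1}).$$

Any $X\in\mathcal L_k$ is a union of some of the sets $R_i\setminus R_{i-1}$. Hence

$$s_b(X)=s_z(X)+(z-b)(X)\le s_z(X)+\sum_{i=1}^{r-1}s_z(R_i)\le\frac{n^3c}{4}.$$

Apply this to the $n$ sets $D_k(v)\in\mathcal L_k$, and use induction on $k$ for the term $U_{k-1}$. □

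If $U_N=0$, then $s_b$ vanishes and $\mathbf B(\rho)=\{b\}$. In that case we present $\{b\}$ and stop with (a). From now on we assume $U_N>0$.

### 3.2 A parametrization by the unit cube.

We split the flow on arc $e_j$ into one part for each positive scale $U_k$ with $k\le j$. Let

$$I=\{(j,k):1\le k\le j\le N,\ U_k>0\},\qquad d=|I|,\qquad Q=[0,1]^I.$$

Then $1\le d\le N(N+1)/2<n^4$. For $p\in Q$ and $0\le k\le N$, define a flow $\varphi^k(p)$ and a point $\zeta(p)$ by

$$\varphi^k(p)_{e_j}=n^2\sum_{i\le k,\ (j,i)\in I}U_i\,p_{ji},\qquad \zeta(p)=b+\partial\varphi^N(p).$$

Call a set $X$ *active* if its level $k$ satisfies $U_k>0$. For such a set, put

$$r_X(p)=\frac{s_b(X)-\partial\varphi^k(p)(X)}{n^2U_k}.$$

This is a normalized slack that ignores the parts of the flow above level $k$. It is an affine function of $p$, and every entry of its gradient lies in $[-1,1]$.

**Lemma 3.3** *For every $z\in\mathbf B(\rho)$ there is $p^z\in Q$ such that $\zeta(p^z)=z$ and, for every active set $X$ of level $k$,*

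$$r_X(p^z)\ge\mu_k(z):=\min\Big\{\frac{c_z(e_k)}{n^2U_k},\ \frac12\Big\}.$$

**Proof:** Give arc $e_j$ capacity $U_j$. If $X$ has level $k\ge1$, then $e_k$ leaves $X$, and $(z-b)(X)\le s_b(X)\le U_k$ by Lemma 3.2(i). By Gale's theorem, there is a flow $\varphi$ with $\partial\varphi=z-b$ and $0\le\varphi_{e_j}\le U_j$.

Consider its truncations $\theta^k_{e}=\min\{\varphi_{e},n^2U_k\}$. We have $\theta^0=0$, and $\theta^k_{e_j}=\varphi_{e_j}$ whenever $k\ge j$. The increment $\theta^k_{e_j}-\theta^{k-1}_{e_j}$ lies in $[0,n^2U_k]$ and vanishes unless $(j,k)\in I$. Set

$$p^z_{jk}=\frac{\theta^k_{e_j}-\theta^{k-1}_{e_j}}{n^2U_k}\qquad((j,k)\in I).$$

Then $p^z\in Q$ and $\varphi^k(p^z)=\theta^k$ for all $k$. In particular, $\zeta(p^z)=z$.

Let $X$ be active of level $k$. Every arc leaving $X$ has index at most $k$. So $\theta^k$ agrees with $\varphi$ on these arcs and is at most $U_k$ on each of them.

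If $\theta^k$ also agrees with $\varphi$ on all arcs entering $X$, then

$$r_X(p^z)=\frac{s_z(X)}{n^2U_k}\ge \frac{c_z(e_k)}{n^2U_k}.$$

Otherwise, some entering arc has $\theta^k_e=n^2U_k$. Then $\partial\theta^k(X)\le n^2U_k/4-n^2U_k$, and hence $r_X(p^z)\ge3/4$. □

Fix $\varepsilon=n^{-12}$. For $p\in Q$, let

$$Q(p)=\{p'\in Q:\|p'-p\|_\infty\le\varepsilon\},\qquad F(p)=\zeta(Q(p)).$$

Different arcs depend on disjoint sets of coordinates. So $\varphi^N$ maps the box $Q(p)$ onto a box, and $F(p)$ is a flow polytope with explicit data. Call $p$ *safe* if $r_X(p)\ge\varepsilon d$ for every active $X$.

**Lemma 3.4** *If $p$ is safe, then $F(p)\subseteq\mathbf B(\rho)$. In strongly polynomial time, one can decide whether $p$ is safe and, if it is not, find an active $X$ with $r_X(p)<\varepsilon d$.*

**Proof:** Let $p'\in Q(p)$. Clearly $\zeta(p')(V)=\rho(V)$. Let $X$ have level $k\ge1$. The flow $\varphi^N(p')-\varphi^k(p')$ is nonnegative and is supported on arcs $e_j$ with $j>k$. None of these arcs leaves $X$, so

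$$\partial\varphi^N(p')(X)\le\partial\varphi^k(p')(X).$$

If $U_k=0$, the right side is zero. If $U_k>0$, then $r_X(p')\ge r_X(p)-\varepsilon d\ge0$. In both cases the right side is at most $s_b(X)$. Therefore $\zeta(p')(X)\le\rho(X)$.

The sets of level exactly $k$ are the members of $\mathcal L_k$ that contain the tail of $e_k$ and omit its head. They form a ring family, possibly empty. On this family, $n^2U_k\,r_X(p)$ is $\rho(X)$ minus a modular function of $X$. Thus at most $N$ submodular minimizations perform the test. □

### 3.3 One phase.

Run the procedure of Lemma 2.3 on $Q$ with $\delta=\varepsilon/2$. Answer each of its points $p$ as follows.

1. **Unsafe step.** If $p$ is not safe, find an active $X$ with $r_X(p)<\varepsilon d$ and answer $w=-\nabla r_X$. Record the level of $X$.

2. **Safe step.** If $p$ is safe, present $F(p)$ and receive $y$. Let $q$ be the gradient of the affine function $p'\mapsto\langle y,\zeta(p')\rangle$. Call a coordinate $a\in I$ *blocked* if $q_a>0$ and $p_a>1-\varepsilon$, or if $q_a<0$ and $p_a<\varepsilon$. Obtain $q'$ from $q$ by setting the blocked coordinates to zero. If $q'=0$, stop the whole algorithm with (a). Otherwise answer $w=-q'/\|q'\|_1$.

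When the procedure returns its weights, let $\Lambda_k$ be the total weight of the unsafe steps of level $k$, and let $\Lambda=\sum_k\Lambda_k$. If $\Lambda=0$, stop the whole algorithm with (b). Otherwise the phase returns an index $k$ that maximizes $\Lambda_k$. This index satisfies $U_k>0$.

**Lemma 3.5** *If the phase stops with (a), then (a) holds. If it does not, and $z$ is a witness, then the phase returns an index $k$ with*

$$c_z(e_k)\le U_k/n^4.$$

**Proof:** Consider a safe step. In a blocked coordinate, the maximum of $q_ap'_a$ over $Q(p)$ equals its maximum over $Q$. In any other coordinate, it equals $q_ap_a+\varepsilon|q_a|$.

If $q'=0$, it follows that $\langle y,\zeta(\cdot)\rangle$ has the same maximum over $Q(p)$ as over $Q$. Lemmas 3.3 and 3.4 give $F(p)\subseteq\mathbf B(\rho)\subseteq\zeta(Q)$. Hence $\sigma_{F(p)}(y)=\widehat\rho(y)$, which proves the first claim.

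Now suppose that $q'\ne0$ in all safe steps, and let $z$ be a witness. In a safe step, the witness inequality says that

$$\langle q,p^z\rangle\ge\max_{p'\in Q(p)}\langle q,p'\rangle.$$

Each blocked coordinate contributes at least as much to the right side as to the left. Removing these coordinates gives $\langle q',p^z\rangle\ge\langle q',p\rangle+\varepsilon\|q'\|_1$, that is,

$$\langle w,p-p^z\rangle\ge\varepsilon.\tag{5}$$

In an unsafe step of level $k$, Lemma 3.3 gives

$$\langle w,p-p^z\rangle=r_X(p^z)-r_X(p)\ge\mu_k(z)-\varepsilon d.\tag{6}$$

Average (5) and (6) with the weights of Lemma 2.3. This yields

$$\sum_{k:\,U_k>0}\Lambda_k\mu_k(z)-\varepsilon d\Lambda+\varepsilon(1-\Lambda)\le\frac\varepsilon2,$$

or equivalently

$$\sum_{k:\,U_k>0}\Lambda_k\mu_k(z)+\frac\varepsilon2\le\varepsilon(d+1)\Lambda.$$

All $\mu_k(z)$ are nonnegative, so $\Lambda>0$. The returned index has $\Lambda_k\ge\Lambda/N$, and therefore

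$$\mu_k(z)\le\varepsilon(d+1)N\le n^{-6}<\tfrac12.$$

By the definition of $\mu_k(z)$, we get $c_z(e_k)\le n^{-6}\cdot n^2U_k=U_k/n^4$. □

### 3.4 Reordering the arcs.

The algorithm keeps a label $\kappa(e)$ for each arc, initially $+\infty$. Before each phase, it numbers the arcs so that $\kappa(e_1)\le\dots\le\kappa(e_N)$. If the phase returns $k$, it sets

$$\kappa(e_k):=U_k/n^4.$$

If $N^2$ phases have returned an index, it stops with (b).

**Proof of Theorem 3.1:** All presented polytopes lie in $\mathbf B(\rho)$ by Lemma 3.4, and assertion (a) is correct by Lemma 3.5. Suppose that a run ends with (b) although it has a witness $z$. By Lemma 3.5, no phase has $\Lambda=0$. So all $N^2$ phases return an index.

By the same lemma, the labels always satisfy $\kappa(e)\ge c_z(e)$. Consider the set of pairs

$$\mathcal P=\{(e,e')\in A\times A:\kappa(e)\ge c_z(e')\}.$$

It starts with $N^2$ pairs and always contains the pairs $(e,e)$.

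Suppose that a phase returns $k$. Choose $e'\in\{e_1,\dots,e_k\}$ with the largest exchange capacity at $z$. Since $U_k>0$, Lemma 3.2(ii) shows that $c_z(e')>0$ and

$$\kappa_{\rm new}(e_k)=\frac{U_k}{n^4}\le\frac{c_z(e')}4<c_z(e')\le\kappa_{\rm old}(e')\le\kappa_{\rm old}(e_k).$$

Thus the label of $e_k$ decreases, no pair enters $\mathcal P$, and the pair $(e_k,e')$ leaves it. This cannot happen $N^2$ times. Hence assertion (b) is correct.

Each phase has $O(d\log(2d/\varepsilon))=O(n^4\log n)$ steps, and there are at most $N^2<n^4$ phases. This gives the bound on the number of polytopes. By Lemmas 2.3 and 3.4, the total number of operations is polynomial in $n$.

The entries of $b$ and the numbers $U_k$ are combinations of polynomially many values of $\rho$, with polynomially bounded integer coefficients. The points $p$ lie on a grid of inverse polynomial mesh. An answer $y$ affects later steps only through the rounded vector $\bar w$. The claims about sizes follow. □

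## 4 Exact solutions of convex problems

Several submodular functions on disjoint ground sets can be treated as one, by taking their direct sum. Its base polytope is the product of their base polytopes, and its Lovász extension is the sum of their extensions. In that case $n$ is the total number of elements.

### 4.1 Convex functions plus a Lovász extension.

**Theorem 4.1** *Let $\Phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be convex and not identically $+\infty$, and let $M:\mathbb R^m\to\mathbb R^V$ be linear. Suppose that a solver returns, for any flow polytope $F$, a minimizer $x$ of $\Phi(x)+\sigma_F(Mx)$, together with $Mx$. Then an exact minimizer of $\Phi(x)+\widehat\rho(Mx)$ can be found with $O(n^8\log n)$ calls to the solver and strongly polynomial additional work.*

**Proof:** Let $\mathsf{OPT}$ be the infimum of $\Phi(x)+\widehat\rho(Mx)$. For $F\subseteq\mathbf B(\rho)$ we have $\sigma_F\le\widehat\rho$, so the optimal value of the subproblem is at most $\mathsf{OPT}$. In particular, $\mathsf{OPT}$ is finite.

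On the domain of $\Phi$, the objective is the maximum of the finitely many convex functions $\Phi(x)+\langle b,Mx\rangle$, where $b$ ranges over the extreme bases. By the theorem of the alternative for convex inequalities [17, Theorem 21.1], some convex combination of these functions is everywhere at least $\mathsf{OPT}$. So there is $z\in\mathbf B(\rho)$ with

$$\Phi(x)+\langle z,Mx\rangle\ge\mathsf{OPT}\qquad\text{for all }x.$$

Run the algorithm of Theorem 3.1 with $y_t=Mx_t$, where $x_t$ is the solver's answer for $F_t$. Then

$$\Phi(x_t)+\sigma_{F_t}(y_t)\le\mathsf{OPT}\le\Phi(x_t)+\langle z,y_t\rangle.$$

Hence $z$ is a witness, and the algorithm stops with (a). For the last $t$, the left inequality reads $\Phi(x_t)+\widehat\rho(Mx_t)\le\mathsf{OPT}$. □

### 4.2 Variational inequalities and constrained problems.

A set-valued map $H$ on $\mathbf B(\rho)$ is *monotone* if $\langle a-a',x-x'\rangle\ge0$ whenever $a\in H(x)$ and $a'\in H(x')$. A *solution on* $P\subseteq\mathbf B(\rho)$ is a pair $x\in P$, $a\in H(x)$ such that $\langle a,z-x\rangle\ge0$ for all $z\in P$.

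Solutions exist on every nonempty polytope $P$ if $H$ is single-valued and continuous, or if $H$ is the subdifferential of a finite convex function on $\mathbb R^V$. In the latter case, the points $x$ are the minimizers over $P$.

**Theorem 4.2** *Let $H$ be monotone and have a solution on $\mathbf B(\rho)$. Suppose that a solver returns a solution on any flow polytope contained in $\mathbf B(\rho)$. Then a solution on $\mathbf B(\rho)$ can be found with $O(n^8\log n)$ calls and strongly polynomial additional work.*

**Proof:** Let $(z,a)$ be a solution on $\mathbf B(\rho)$. When the solver returns $(x_t,a_t)$ for $F_t$, answer $y_t=-a_t$. Then $\sigma_{F_t}(y_t)=\langle y_t,x_t\rangle$. By monotonicity,

$$\langle y_t,z-x_t\rangle=\langle a_t,x_t-z\rangle\ge\langle a,x_t-z\rangle\ge0.$$

So $z$ is a witness, and the algorithm stops with $\langle y_t,x_t\rangle=\widehat\rho(y_t)$. This says that $(x_t,a_t)$ is a solution on $\mathbf B(\rho)$. □

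The next version allows side constraints and inexact solvers. Let $\psi$ be an extended real-valued function on $\mathbb R^V$. A *certified answer* for $F$ consists of a vector $y$ and a bound $\ell\in\mathbb R\cup\{+\infty\}$ such that

$$\psi(z)\ge\ell\qquad\text{whenever }\langle y,z\rangle\le\sigma_F(y).\tag{7}$$

If $\ell$ is finite, the answer also includes a point $x\in F$.

Every finite Lagrangian bound $\ell=\inf_z\{\psi(z)+\langle y,z\rangle\}-\sigma_F(y)$ satisfies (7). A vector $y$ with $\langle y,z\rangle>\sigma_F(y)$ whenever $\psi(z)<+\infty$ satisfies it with $\ell=+\infty$.

**Theorem 4.3** *Given a solver that returns certified answers, $O(n^8\log n)$ calls and strongly polynomial additional work produce an answer for some $F\subseteq\mathbf B(\rho)$ with*

$$\ell\le\mathsf{OPT}:=\inf\{\psi(z):z\in\mathbf B(\rho)\}.$$

*In particular, suppose that $\mathsf{OPT}<+\infty$ and that the solver guarantees $\psi(x)\le\alpha\ell+\beta$, where $\alpha\ge1$ and $\beta\ge0$. Then we obtain $x\in\mathbf B(\rho)$ with $\psi(x)\le\alpha\,\mathsf{OPT}+\beta$.*

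**Proof:** Pass the solver's vectors $y_t$ to the algorithm of Theorem 3.1. Under either outcome, every $z\in\mathbf B(\rho)$ satisfies $\langle y_t,z\rangle\le\sigma_{F_t}(y_t)$ for some $t$. By (7), $\psi(z)\ge\min_t\ell_t$. Return the answer with the least bound. □

### 4.3 The number of evaluations.

We now count only evaluations of $\rho$. The objective is known, and computations involving it are free. Theorem 4.1 then applies to every proper, lower semicontinuous convex $\Phi$ with bounded domain, because all its subproblems have minimizers. For the constrained problem, neither dual vectors nor a constraint qualification is needed.

**Theorem 4.4** *Let $\psi:\mathbb R^V\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and quasi-convex. There is a deterministic query strategy that, for every submodular $\rho$ with $\rho(\varnothing)=0$, finds an exact minimizer of $\psi$ over $\mathbf B(\rho)$. Its number of evaluations is bounded by a polynomial in $n$ that is independent of $\psi$ and $\rho$.*

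**Proof:** We change only the safe step. Let $x$ minimize $\psi$ over $F(p)$, and set

$$P=\{p'\in Q:\psi(\zeta(p'))<\psi(x)\}.$$

If $P$ is empty, then $x$ is optimal because $\mathbf B(\rho)\subseteq\zeta(Q)$, and we stop. Otherwise $P$ is convex and disjoint from the $\ell_\infty$-ball of radius $\varepsilon$ around $p$. A separating hyperplane gives $w$ with $\|w\|_1=1$ and $\langle w,p-p'\rangle\ge\varepsilon$ for all $p'\in P$. We answer with this $w$. At the end of the run, we return the best point $x$ found.

Suppose that some $z\in\mathbf B(\rho)$ is strictly better than every point found. Then $p^z\in P$ in every safe step, so (5) holds. Inequality (5) is the only consequence of the witness property used in Sections 3.3 and 3.4. Hence all $N^2$ phases return an index and each removes a pair from $\mathcal P$, which is impossible. □

Taking $\psi$ to be the indicator function of a known closed convex set shows that polynomially many evaluations decide whether that set meets $\mathbf B(\rho)$.

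### 4.4 Examples.

**Relaxations with submodular costs.** The facility location and set covering relaxations of [3] fit Theorem 4.1. They still do after any continuous convex cost of the assignment variables is added, such as a congestion cost, and each subproblem keeps that cost unchanged. Without such a cost, introduce variables $t_{vw}\ge0$ with $t_{vw}\ge y_v-y_w$ for the terms in (2). Each subproblem is then a linear program of polynomial size with a $0,\pm1$ constraint matrix. Tardos's algorithm [19] solves such programs in strongly polynomial time, for arbitrary costs and right-hand sides. So both relaxations can be solved exactly in strongly polynomial time.

**Non-separable projections.** The projection used in [3] is Euclidean, and its solution relies on separability. Theorem 4.2 applies to $\psi(z)=\frac12z^\top Wz+\langle c,z\rangle$ for every positive semidefinite $W$. Substituting $z=b+\partial\varphi$ turns each subproblem into a convex quadratic program over a box, and the required dual vector is the gradient $Wz+c$. Convex quadratic minimization over base polytopes therefore reduces in strongly polynomial time to convex quadratic minimization over boxes.

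**Submodular flows.** Suppose that the boundary of a flow in a digraph on $V$ must lie in $\mathbf B(\rho)$, and that the flow has a convex cost, separable or not. Let $\psi(z)$ be the infimum of the cost over flows with boundary $z$. Each subproblem is an ordinary flow problem with the same cost, on the same digraph with $N$ additional arcs of zero cost. Optimal node potentials, or a cut proving infeasibility, give a certified answer. So by Theorem 4.3, a network algorithm that supplies these can be used for submodular flows without modification. An example is the algorithm of [22] for separable quadratic costs, preceded by a maximum flow test for feasibility.
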